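# The Sharp Sample Size for Identifying Common Hubs in Multiple Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A common hub of several Gaussian graphical models (GGMs) is a variable that is strongly connected in every one of them. Sánchez Gómez et al. (2026) showed that a minimax eigenspace method makes no false selections of common hubs. Their theorem assumes a shared eigenspace and allows hubs to be missed. With sample covariances, it also needs the sample size $n$ to be at least of the order of the dimension $p$. In this paper, we recover the common hub set exactly, with no shared eigenspace and no sparsity, from polynomially fewer observations than variables. For $K$ populations, the critical sample size per population is

$$n_*=C_*\,p^{1-1/d}\max\{K^{-1}\log p,\ \log K\}^{1/d}.$$

The integer $d$ and the constant $C_*$ are explicit functions of the hub influence and the condition number of the non-spiked spectrum. A polynomial-time method succeeds with $(1+\epsilon)n_*$ observations, and no method succeeds with $(1-\epsilon)n_*$.

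## 1. Introduction

Gaussian graphical models describe conditional dependence through the precision matrix. Often the object of interest is a short list of highly connected variables, called hubs. For one population, hubs can be found by partial correlation screening (Hero & Rajaratnam, 2012), by penalized likelihood (Tan et al., 2014; McGillivray et al., 2020), or from the bottom eigenvectors of the covariance matrix (Sánchez Gómez et al., 2025). When hub degrees exceed the others by a factor $p^\beta$, the guarantee for the last approach with sample covariances requires $n\gtrsim p^{3-2\beta}$.

With heterogeneous data, such as several subtypes of one disease, one looks for the hubs shared by all sub-populations. Sánchez Gómez et al. (2026) introduced the JIC-HD method for this task. Their main recovery theorem shows that the selected set is contained in the common hub set, provided that $\beta>1/2$ and the spiked eigenspaces split into common and individual parts. They obtain equality when $\beta>4/5$ and the precision matrices are close to one another. With sample covariances, that result needs $n\gtrsim p^{1+\beta}$. Related recent work studies the estimation of common or worst-case leading subspaces (Agterberg, 2026; Fries et al., 2026). We know of no previous result determining the sample size needed for common hubs in this model.

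In this paper, we determine that sample size, including its leading constant. We make two contributions. First, we give a method that estimates no eigenvector and recovers all common hubs for every $\beta>0$, with $n$ polynomially smaller than $p$. Second, we prove a matching lower bound. Its main ingredient is an exact formula for the score along a path between two rotation-invariant mixtures of Gaussian distributions.

The closest work in technique is that of Kong & Valiant (2017, 2018). Building on Li et al. (2014), they estimate spectra and explained variance from $o(p)$ observations by combining unbiased moment estimators with polynomial approximation. They also prove lower bounds. We take this strategy from them, and exponents of the form $1-1/d$ already occur in their work. Their results do not give the degree, logarithmic factor or constant for hub recovery. For regression with a known isotropic design, sharp detection boundaries are due to Ingster et al. (2010). We also use the duality between approximation and moment matching (Lepski et al., 1999; Cai & Low, 2011), and classical weighted Chebyshev polynomials (Achieser, 1956).

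Section 2 describes the model and Section 3 the method. Section 4 states the results, and Section 5 discusses their limits. All proofs are in Appendix A.

## 2. Hubs in Gaussian Graphical Models

We write $[K]=\{1,\dots,K\}$ and $(n)_j=n(n-1)\cdots(n-j+1)$. The Euclidean and operator norms are $\|\cdot\|_2$, and the Frobenius norm is $\|\cdot\|_F$. A starred sum runs over ordered tuples of distinct indices. Limits are taken as $p\to\infty$, and $c,C$ denote positive constants that may change between occurrences.

For each $k\in[K]$, we observe $n$ vectors from $N_p(0,\Sigma^{(k)})$. All observations are independent. Let $\Theta^{(k)}=(\Sigma^{(k)})^{-1}$.

### 2.1. Motivation

We recall the four assumptions of Sánchez Gómez et al. (2026), with constants uniform in $k$.

**Assumption 1** (Hubs). *For some $\beta\in(0,1]$, each $\Theta^{(k)}$ has a hub set $\mathcal H^k\subsetneq[p]$ with*
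$$\min_{h\in\mathcal H^k}\|\Theta^{(k)}_{\cdot h}\|_2^2\ge cp^\beta\max_{i\notin\mathcal H^k}\|\Theta^{(k)}_{\cdot i}\|_2^2.$$
*The common hub set $\mathcal J=\bigcap_k\mathcal H^k$ is nonempty.*

**Assumption 2** (Spikes). *For some scale $A_p$, boundedly many eigenvalues of $\Theta^{(k)}$ have order $p^{\beta/2}/A_p$, and the others have order $1/A_p$.*

Let $P^{(k)}$ be the projector onto the spiked eigenspace.

**Assumption 3** (Decomposability). *We have $P^{(k)}=P_J^{(k)}+P_I^{(k)}$ for orthogonal projectors with $\operatorname{rank}P_J^{(k)}=s\in[|\mathcal J|]$ and $\|P_J^{(k)}-P_J^{(l)}\|_F=O(p^{-\beta/4})$. For each $k$, some $l$ satisfies $\|P_I^{(k)}P_I^{(l)}\|_F=O(\varepsilon_p)$, where $\varepsilon_p\to0$.*

**Assumption 4** (Covariance estimation). *For every $t>0$, the estimators $\widehat\Sigma^{(k)}$ satisfy $\|\widehat\Sigma^{(k)}-\Sigma^{(k)}\|_2\le c_1\|\Sigma^{(k)}\|_2(\mathcal E+t)$ with probability at least $1-c_2e^{-c_3n\min\{t,t^2\}}$.*

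Let $V^\#$ minimize $\max_k\operatorname{tr}(V^\top\Sigma^{(k)}V)$ over $p\times s$ matrices with orthonormal columns, and let $\widehat V^\#$ be its plug-in version. JIC-HD thresholds the diagonal of $\widehat V^\#\widehat V^{\#\top}$. Theorem 1 of that paper bounds $\|\widehat V^\#\widehat V^{\#\top}-V^\#V^{\#\top}\|_F$ at the rate $\max\{\varepsilon_p,p^{-\beta/4},\sqrt{\mathcal E}\}$. Its Theorem 2 shows that thresholds above this rate give no false selections when $\beta>1/2$.

This conclusion cannot be strengthened to exact recovery for that method. Take $K=2$ and
$$\Sigma^{(k)}=I-(1-p^{-\beta/2})(e_1e_1^\top+v_kv_k^\top),\qquad v_1,v_2=(e_2\pm e_3)/\sqrt2.$$
Assumptions 1–3 hold with $\mathcal J=\{1,2,3\}$ and $s=1$. However, $V^\#=\pm e_1$, so two common hubs are missed even when the covariances are known. We therefore examine each variable directly.

### 2.2. Hub Detection in Multiple GGMs

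**Definition 1.** Let $M>1$, $0<\delta<\omega<1$ and $r\ge1$. The class $\mathcal C(M,\omega,r,\delta)$ consists of the covariance matrices $\Sigma$ with the following properties.

1. The spectrum lies in $(0,\delta]\cup[1,M]$.
2. Let $P$ be the spectral projector for $(0,\delta]$. There is a set $\mathcal H$ of at most $r$ *hubs* such that $P_{hh}\ge\omega$ on $\mathcal H$ and $P_{ii}\le\delta$ off $\mathcal H$.

**Proposition 1.** *Under Assumptions 1 and 2, there are constants $M,\omega,r,C$ such that, after a common rescaling, every $\Sigma^{(k)}$ belongs to $\mathcal C(M,\omega,r,Cp^{-\beta/2})$ for large $p$, with hub set $\mathcal H^k$.*

From now on, $M,\omega,r$ are fixed, $p^{-1/2}\le\delta\to0$, and $1\le K\le p$. The matrices $\Sigma^{(k)}$ are arbitrary members of $\mathcal C=\mathcal C(M,\omega,r,\delta)$, and $\mathcal J$ is the intersection of their hub sets, possibly empty.

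We assume $\omega\le1-1/M$. This can always be arranged, since decreasing $\omega$ enlarges the class. For larger $\omega$ the problem is elementary: hubs have variance at most $M(1-\omega)+\delta$ and non-hubs at least $1-\delta$, so $O(\log p)$ observations separate them.

## 3. Methodology

For $\Sigma=\sum_j\lambda_jv_jv_j^\top$, the *spectral measure at variable $i$* puts mass $v_{ji}^2$ at $\lambda_j$. Its $j$-th moment is $(\Sigma^j)_{ii}$. A hub has mass at least $\omega$ near zero, and we detect this mass from as few moments as possible.

Let $T_j$ be the Chebyshev polynomials, defined by $T_j(\cos\theta)=\cos j\theta$. Put $\xi(x)=(M+1-2x)/(M-1)$ and $\xi_0=\xi(0)$. Define
$$d=\min\{j:\ T_j(\xi_0)>2/\omega-1\}. \tag{1}$$
The restriction on $\omega$ gives $d\ge2$. Set
$$Q(\xi)=T_d(\xi)+2\alpha T_{d-1}(\xi)+\alpha^2T_{d-2}(\xi),\qquad \ell(\xi)=1+2\alpha\xi+\alpha^2,$$
where $\alpha\in(0,1]$ solves
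$$Q(\xi_0)=(2/\omega-1)\,\ell(\xi_0). \tag{2}$$
The solution exists and is unique. Indeed, the left side minus the right side is a quadratic in $\alpha$ with positive constant term and negative other coefficients. It is nonpositive at $\alpha=1$, where $Q=\ell\,T_{d-1}$.

Our filter is the polynomial
$$f(x)=\sum_{j=0}^df_jx^j=\frac{M-1}{8\alpha}\,(Q-\ell)(\xi(x)). \tag{3}$$
Up to an error $O(\delta)$, the entry $f(\Sigma)_{ii}$ is at most $0$ for a non-hub and at least $\Sigma_{ii}$ for a hub (Lemma 3).

Given observations $X_1,\dots,X_n$ from one population, an unbiased estimator of $(\Sigma^j)_{ii}$ is
$$\widehat m_j(i)=\frac1{(n)_j}\sum^*_{t_1,\dots,t_j}\big[X_{t_1}X_{t_1}^\top\cdots X_{t_j}X_{t_j}^\top\big]_{ii},\qquad \widehat m_0(i)=1. \tag{4}$$

**Algorithm 1** (Polynomial filtering for common hubs).

*Inputs:* the $K$ samples, $M$, $\omega$, and a tolerance $\kappa>0$.

1. Compute $d$, $\alpha$ and $f$ from (1)–(3).
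2. From sample $k$, compute $\widehat U_{ik}=\sum_{j=0}^df_j\widehat m_j(i)/\widehat m_1(i)$ for each $i\in[p]$.
3. Select $i$ if $\widehat U_{ik}>\kappa$ for all $k$, and $\widehat U_{ik}>1-\kappa$ for at least $(1-\kappa)K$ values of $k$.

*Output:* the selected set $\widehat{\mathcal J}$.

The first requirement in Step 3 removes the few variables that are hubs in most populations but not all. The second removes the many variables that are rarely hubs. Working with the Gram matrix of the observations, the cost is $O(n^d+n^2p)$ per population.

## 4. Theoretical Properties

Define
$$L=\max\Big\{\frac{\log p}K,\ \log K\Big\},\qquad 
n_*=\Big(\frac L{4\alpha^2}\Big)^{1/d}\Big(\frac{16M^2p}{(M-1)^2}\Big)^{1-1/d}. \tag{5}$$
For every sequence $K\le p$, we have $L\to\infty$ and $L\le\log p$.

**Theorem 1** (Exact recovery). *Fix $\epsilon\in(0,1)$ and $\kappa\in(0,\epsilon/16]$. If $n\ge(1+\epsilon)n_*$, then Algorithm 1 satisfies*
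$$\sup_{\Sigma^{(1)},\dots,\Sigma^{(K)}\in\mathcal C}\mathbb P(\widehat{\mathcal J}\ne\mathcal J)=O(e^{-\kappa^2L}).$$

By Proposition 1, Theorem 1 gives exact recovery under Assumptions 1 and 2 alone, for every $\beta\in(0,1]$. The next theorem shows that its sample size is optimal.

**Theorem 2** (Lower bound). *Fix $\epsilon\in(0,1)$. If $n\le(1-\epsilon)n_*$, then*
$$\liminf_{p\to\infty}\ \inf_{\widetilde{\mathcal J}}\ \sup_{\Sigma^{(1)},\dots,\Sigma^{(K)}\in\mathcal C}\mathbb P(\widetilde{\mathcal J}\ne\mathcal J)\ge\frac12,$$
*where the infimum is over all estimators.*

*If $K$ is fixed and $\delta=p^{-\beta/2}$ with $\beta\in(0,1)$, the error tends to one, even when the supremum is restricted to models satisfying Assumptions 1 and 2. If Assumption 3 is imposed as well, this remains true with $K^{1/d-1}n_*$ in place of $n_*$.*

The exponent of $p$ is thus a step function of $(M,\omega)$, and the threshold does not depend on $\beta$. For $M=2$, its first three values are as follows.

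| Hub influence | $d$ | Order of $n_*$ |
|---|---|---|
| $1/9<\omega\le1/2$ | 2 | $p^{1/2}L^{1/2}$ |
| $1/50<\omega\le1/9$ | 3 | $p^{2/3}L^{1/3}$ |
| $1/289<\omega\le1/50$ | 4 | $p^{3/4}L^{1/4}$ |

The example in Section 2.1 lies in the class with $M=2$ and $\omega=1/2$, where $n_*=4\sqrt{pL}$.

Formula (5) also measures the benefit of joint analysis. The threshold decreases like $K^{-1/d}$ until $K$ is about $\log p/\log\log p$, and then increases. For fixed $K$ and $\beta<1$, a shared eigenspace saves at most a constant factor.

**Remark 1** (Unknown scale). Suppose that only $\Sigma/A\in\mathcal C$ is known, for an unknown $A>0$. Reserve one observation $X_0$. By Gaussian concentration, $\widehat A=\|X_0\|_2^2/(2Mp)$ lies in $[A/(4M),A]$ with probability at least $1-e^{-cp}$. Then $\Sigma/\widehat A\in\mathcal C(4M^2,\omega,r,4M\delta)$. Applying Theorem 1 to the remaining observations still gives exact recovery with $n=p^{1-c}$, even if the populations have different scales.

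Additional structure may supply an accurate covariance estimator at smaller $n$. The following elementary result covers that case, and also sharpens the eigenspace bound recalled in Section 2.1.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let $p$ be large.*

*(a) Suppose Assumption 4 holds. Let $\widehat P^{(k)}$ project onto the eigenvectors of $\widehat\Sigma^{(k)}$ with eigenvalues at most $\kappa\|\widehat\Sigma^{(k)}\|_2$. There are $c,C>0$ such that, whenever $C\max\{p^{-\beta/2},\mathcal E\}\le\kappa\le c$,*
$$\mathbb P\big(\{i:\min_k\widehat P^{(k)}_{ii}>\kappa\}=\mathcal J\big)\ge1-Kc_2e^{-c_3n\kappa^2/C^2}.$$

*(b) Suppose Assumption 3 holds, $n\ge16p$, and $\widehat V^\#$ is computed from sample covariances. With probability at least $1-2Ke^{-n/32}$,*
$$\|\widehat V^\#\widehat V^{\#\top}-V^\#V^{\#\top}\|_F\le Cp^{-\beta/4}.$$

## 5. Discussion

Common hubs can be identified well before the covariance matrices can be estimated. The required sample size is governed by the first spectral moment at which every hub differs from every non-hub.

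Our results are asymptotic, and we have not studied finite-sample performance. Attaining the sharp constant uses $M$, $\omega$ and the scale, and we leave sharp adaptation to these quantities open. For $\beta=1$, the lower bound holds over $\mathcal C$, but its hard instances meet Assumption 1 only up to a logarithmic factor.

## References

Achieser, N. I. *Theory of Approximation*. Ungar, 1956.

Agterberg, J. Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483, 2026.

Bobkov, S. G. The size of singular component and shift inequalities. *Ann. Probab.*, 1999.

Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

Fries, A., Reichstein, M., Blei, D., and Peters, J. Worst-case low-rank approximations. arXiv:2603.11304, 2026.

Hero, A. and Rajaratnam, B. Hub discovery in partial correlation graphs. *IEEE Trans. Inf. Theory*, 2012.

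Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. Detection boundary in sparse regression. *Electron. J. Stat.*, 2010.

Kong, W. and Valiant, G. Spectrum estimation from samples. *Ann. Statist.*, 2017.

Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

Li, Y., Nguyen, H. L., and Woodruff, D. P. On sketching matrix norms and the top singular vector. *SODA*, 2014.

McGillivray, A., Khalili, A., and Stephens, D. A. Estimating sparse networks with hubs. *J. Multivariate Anal.*, 2020.

Nourdin, I. and Peccati, G. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.

Sánchez Gómez, J. Á., Mo, W., Zhao, J., and Liu, Y. Hub detection in Gaussian graphical models. arXiv:2505.23707, 2025.

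Sánchez Gómez, J. Á., Mo, W., Zhao, J., and Liu, Y. Identifying common hubs in multiple Gaussian graphical models. *ICML*, PMLR 306, 2026.

Tan, K. M., London, P., Mohan, K., Lee, S.-I., Fazel, M., and Witten, D. Learning graphical models with hubs. *J. Mach. Learn. Res.*, 2014.

## A. Proofs of Theoretical Results

The leading coefficient of $f$ is $(-1)^d/\Delta$, where $\Delta=4\alpha\{(M-1)/4\}^{d-1}$. Both bounds are governed by the signal-to-noise ratio
$$\Psi=\frac{\Delta^2n^d}{2(M^2p)^{d-1}}=2L\Big(\frac n{n_*}\Big)^d. \tag{6}$$
Section A.1 gives moment bounds, and Section A.2 solves an extremal moment problem. Section A.3 proves Theorem 1, Sections A.4 and A.5 prove Theorem 2, and Section A.6 proves the propositions.

### A.1. Useful Tools

Let $Z$ be a matrix of independent standard Gaussians with $n$ rows. Let $h$ be an array with $b$ slots, each ranging over the entries of $Z$. Write $\mathsf W(h)$ for its multiple Wiener integral, that is, the Wick-ordered polynomial with coefficients $h$. Wick products factor over independent groups of variables. We use three standard facts (Nourdin & Peccati, 2012, Chapter 2 and Lemma 5.2.4).

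* **(F1)** A Gaussian polynomial $F$ of degree $b$ satisfies $\|F\|_{L^q}\le(q-1)^{b/2}\|F\|_{L^2}$ for $q\ge2$.
* **(F2)** $\mathbb E\mathsf W(h)^2=\sum_\pi\langle h,h^\pi\rangle\le b!\|h\|_F^2$, where $\pi$ runs over permutations of the slots.
* **(F3)** For $F=\mathsf W(h)$ and $\Gamma=\|\nabla F\|_2^2/b$, we have $\mathbb EF^q=(q-1)\mathbb E[F^{q-2}\Gamma]$ for integers $q\ge2$. Also $\operatorname{Var}\Gamma\le C_b\max_{0<j<b}\|\tilde h_j\tilde h_j^\top\|_F^2$, where $\tilde h_j$ is the symmetrization of $h$, written as a matrix with $j$ slots indexing its rows.

Call a Gaussian polynomial of bounded degree *negligible* if its $L^2$ norm is $O(p^{-c})$ for some $c>0$. By (F1), its $L^q$ norms are then polynomially small, uniformly over $q\le\log^2p$.

**Lemma 1.** *Let $E_t=z_tz_t^\top-I$ for independent $z_1,\dots,z_N\sim N(0,I_m)$. Fix $l\ge1$, and let the deterministic matrices $B_j$ have bounded operator norms. Put*
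$$U=\frac1{(N)_l}\sum^*E_{t_1}B_1E_{t_2}\cdots B_{l-1}E_{t_l}.$$
*For unit vectors $u,v$, we have $\mathbb E(u^\top Uv)^2=O(m^{l-1}/N^l)$. Hence $\mathbb E\|U\|_F^2=O(m^{l+1}/N^l)$.*

*Proof.* For fixed $w$, we have $\mathbb E\|E_tw\|_2^2=(m+1)\|w\|_2^2$ and $\mathbb E(u^\top E_tw)^2\le2\|w\|_2^2$. Each summand of $u^\top Uv$, before normalization, thus has second moment $O(m^{l-1})$. It is orthogonal to every summand with a different index set, and $l!$ summands share its index set. ∎

For symmetric matrices $H,D$, define an array with $2d$ slots $(t_j,c_j)$, each consisting of a row and a column of $Z$:
$$h_{H,D}=H_{c_{2d}c_1}\prod_{j=1}^d\mathbf 1\{t_{2j-1}=t_{2j}\}\prod_{j=1}^{d-1}D_{c_{2j}c_{2j+1}}.$$

**Lemma 2.** *Suppose that $n\ge p^c$, $\|D\|_2\le p^{-c}\|D\|_F$ and $|\operatorname{tr}HD|\le p^{-c}\|H\|_F\|D\|_F$. Let $F$ be a sum of $k$ independent copies of $\mathsf W(h_{H,D})$, and put $v=2kn^d\|H\|_F^2\|D\|_F^{2d-2}$. Uniformly over $k\ge1$ and even $q\le\log^2p$,*
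$$\|F\|_{L^q}\le(1+o(1))\,3^{1/q}\sqrt{qv/e}.$$

*Proof.* View the slots as the vertices of a cycle of length $2d$. The array $h=h_{H,D}$ is the tensor product of matrices on its edges. Row edges carry $I_n$. Column edges carry $D$, except for one that carries $H$. Normalize these matrices to Frobenius norm one. All except $H$ then have operator norm at most $\eta=p^{-c/2}$.

*Variance.* Overlay the row edges of $h$ and $h^\pi$, and separately their column edges. This expresses $\langle h,h^\pi\rangle$ as a product of traces over closed loops, each at most one in absolute value. A loop of length at least four contains a matrix other than $H$, so it contributes at most $\eta$. So does a loop of length two that joins $H$ to $D$.

If neither kind occurs, $\pi$ is a symmetry of the cycle preserving the edge of $H$. There are two such permutations, and each contributes one. By (F2), $\mathbb E\mathsf W(h)^2=2+O(\eta)$.

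*Contractions.* Split the slots into two nonempty sets, and view $h$ as a matrix accordingly. Its operator norm is the product of the operator norms on the cut edges. At least two edges are cut, so this product is at most $\eta$. Averaging over permutations gives $\|\tilde h_j\tilde h_j^\top\|_F\le\|\tilde h_j\|_2\|\tilde h_j\|_F\le\eta$.

The variable $\Gamma$ is additive over independent copies. After normalizing $F$ to variance one, (F3) therefore gives $\|\Gamma-1\|_{L^2}=O(\eta)$.

*Moments.* Put $\tau=1/\log p$ and $j=\lceil\log^3p\rceil$. By (F1), for large $p$,
$$\mathbb E(\Gamma-1-\tau)_+^2\le\tau^{2-2j}\,\mathbb E|\Gamma-1|^{2j}\le e^{-2\log^3p}.$$
Also $q\|F^{q-2}\|_{L^2}\le q(2q)^{dq}=e^{o(\log^3p)}$. Thus (F3) and the Cauchy–Schwarz inequality give
$$\mathbb EF^q\le(1+\tau)(q-1)\mathbb EF^{q-2}+1/p.$$
By induction, $\mathbb EF^q\le(1+q/p)(1+\tau)^{q/2}(q-1)!!$. The claim follows from $(q-1)!!\le\sqrt2(q/e)^{q/2}$. ∎

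### A.2. The Extremal Moment Problem

Put $\zeta=(M-1)\ell(\xi_0)/(4\alpha)$ and $g(x)=f(x)+\zeta-x$. Then
$$\zeta-x=\frac{M-1}{4\alpha}\ell(\xi(x)),\qquad g(x)=\frac{M-1}{8\alpha}(Q+\ell)(\xi(x)).$$
In particular, $\zeta\ge M$, because $\ell(-1)\ge0$. At $\xi=(z+1/z)/2$,
$$\ell=(1+\alpha z)(1+\alpha/z),\qquad 2Q=z^d(1+\alpha/z)^2+z^{-d}(1+\alpha z)^2. \tag{7}$$
Taking $|z|=1$ shows that $|Q|\le\ell$ on $[-1,1]$. Together with (2), this gives
$$f\le0\le g\ \text{ on }[1,M],\qquad g(0)=\zeta/\omega. \tag{8}$$

**Lemma 3.** *Let $\Sigma\in\mathcal C$ and $\sigma_i=\max\{\Sigma_{ii},1-\omega\}$. For a non-hub, $\sigma_i=\Sigma_{ii}$ and $f(\Sigma)_{ii}\le C\delta$. For a hub, $f(\Sigma)_{ii}\ge\sigma_i-C\delta$.*

*Proof.* We always have $\Sigma_{ii}\ge1-P_{ii}$. The non-hub claims follow from this and (8). For a hub, integrating $g$ against the spectral measure gives
$$f(\Sigma)_{ii}\ge\Sigma_{ii}+(\zeta/\omega)(P_{ii}-\omega)-C\delta\ge\Sigma_{ii}+P_{ii}-\omega-C\delta\ge\sigma_i-C\delta.\qquad∎$$

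The next lemma shows that this separation is attained by measures that agree in all lower moments.

**Lemma 4.** *There are probability measures $\nu$ on $[1,M]$ and $\mu$ on $\{\delta\}\cup[1,M]$ with the following properties. Their supports are disjoint and have at most $d+2$ points in total, each with mass bounded away from zero. Their moments agree up to order $d-1$, and $\mu(\{\delta\})\ge\omega$. If $\bar m$ is their common mean, then*
$$\Big|\int x^d\,d(\mu-\nu)\Big|=(1+O(\delta))\,\Delta\bar m.$$

*Proof.* Suppose first that $\alpha<1$. By (7), $Q/\ell$ at $\xi=\cos\theta$ is the cosine of $d\theta+2\arg(1+\alpha e^{-i\theta})$. This phase moves continuously from $0$ to $d\pi$ on $[0,\pi]$. Hence there are nodes $1=x_1<\dots<x_{d+1}=M$ with
$$f(x_j)=0\ \text{ for odd }j,\qquad g(x_j)=0\ \text{ for even }j. \tag{9}$$
If $\alpha=1$, the extrema of $T_{d-1}(\xi(x))$ on $[1,M]$ give nodes $1=x_1<\dots<x_d$ satisfying (9).

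Let $\varphi$ have degree at most $d-1$, with $\varphi(x_j)=1$ for odd $j\in[d]$ and $\varphi(x_j)=0$ for even $j\in[d]$. The polynomial $2\varphi-1$ has $d-1$ zeros in $(1,M)$. Thus $\varphi$ is decreasing and at least one on $[0,1]$. By (9),
$$g(x)-(\zeta-x)\varphi(x)=c_0\prod_{j=1}^d(x_j-x)$$
for some $c_0$.

If $\alpha=1$, then $\varphi=(1+T_{d-1}\circ\xi)/2$ and $c_0=0$. If $\alpha<1$, evaluate at $x=\zeta>M$, which corresponds to $z=-1/\alpha$. There $\ell=0$ and $2Q=(-\alpha)^{-d}(1-\alpha^2)^2$, so $c_0>0$. Evaluating at $x=0$ now shows that $w:=\omega\varphi(0)\in(0,1]$, with $w=1$ exactly when $\alpha=1$.

Put $x_0=\delta$. On any $d+1$ consecutive nodes, the divided-difference weights $(-1)^j/\prod_{i\ne j}|x_j-x_i|$ annihilate polynomials of degree below $d$. Their normalized even and odd parts are therefore probability measures with matching moments up to order $d-1$. Call these $(\mu',\nu')$ for the nodes $x_0,\dots,x_d$. When $\alpha<1$, call them $(\mu'',\nu'')$ for $x_1,\dots,x_{d+1}$. Set
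$$\mu=w\mu'+(1-w)\mu'',\qquad \nu=w\nu'+(1-w)\nu'',$$
omitting the second terms if $w=1$. All atom masses have positive limits as $\delta\to0$.

Integrating $\varphi$ gives $\mu'(\{\delta\})=1/\varphi(\delta)$. Hence $\mu(\{\delta\})=\omega\varphi(0)/\varphi(\delta)\in[\omega,\omega+C\delta]$. By (8) and (9),
$$\int f\,d\nu=0,\qquad \int f\,d\mu=\mu(\{\delta\})g(\delta)-\zeta+\bar m=\bar m+O(\delta).$$
Only the leading term of $f$ contributes to the difference, and $\bar m\ge1$. ∎

### A.3. Common Hub Recovery

**Lemma 5.** *Fix $\theta\in(0,1)$, and let $n\ge(1+\epsilon)n_*$. For large $p$, uniformly over $\mathcal C$,*
$$\mathbb P(\widehat U_{ik}>\theta)\le e^{-\theta^2(1+\epsilon)L}\ \text{ if }i\notin\mathcal H^k,\qquad 
\mathbb P(\widehat U_{ik}\le\theta)\le e^{-(1-\theta)^2(1+\epsilon)L}\ \text{ if }i\in\mathcal H^k.$$

*Proof.* The event $\widehat U_{ik}>\theta$ is the event that $Y=\sum_jf_j\widehat m_j(i)-\theta\widehat m_1(i)$ is positive. Put $\vartheta=\theta$ for a non-hub and $\vartheta=1-\theta$ for a hub. By Lemma 3, an error requires $|Y-\mathbb EY|\ge(1-o(1))\vartheta\sigma_i$.

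Write $X_tX_t^\top=\Sigma+\Sigma^{1/2}E_t\Sigma^{1/2}$ and expand (4). By Lemma 1, a term with $l$ centered factors, $1\le l<d$, has variance $O(p^{l-1}/n^l)=O(p^{-1/d})$. It is therefore negligible. With $b=\Sigma^{1/2}e_i$, the only other random term of $Y$ is
$$\frac{(-1)^d}{\Delta(n)_d}\sum^*b^\top E_{t_1}\Sigma E_{t_2}\cdots\Sigma E_{t_d}b.$$

The sum is the Wiener integral of $h_{bb^\top,\Sigma}$ restricted to $d$ distinct rows. The omitted entries carry a fraction $O(1/n)$ of the squared norm of the array. By (F2), restoring them changes $Y$ by a negligible term.

Since $\operatorname{tr}P\le r+\delta p$, we have $p/2\le\|\Sigma\|_F^2\le M^2p$. Also $\|bb^\top\|_F=\Sigma_{ii}\le\sigma_i$ and $b^\top\Sigma b\le M\|bb^\top\|_F$. Lemma 2 applies and, with (6), gives
$$\|Y-\mathbb EY\|_{L^q}\le(1+o(1))\,3^{1/q}\sigma_i\sqrt{q/(e\Psi)}+o(1).$$

Take $q$ to be the least even integer that is at least $2\vartheta^2(1+\epsilon)L$. Since $\Psi\ge2(1+\epsilon)^2L$, the ratio of this bound to the required deviation is at most $\{e(1+\epsilon)\}^{-1/2}+o(1)\le e^{-1/2}$. Markov's inequality bounds the error probability by $e^{-q/2}$. ∎

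*Proof of Theorem 1.* Put $\pi_1=e^{-\kappa^2L}$ and $\pi_2=e^{-(1-\kappa)^2(1+\epsilon)L}$. The choice of $\kappa$ ensures that
$$(1-2\kappa)(1-\kappa)^2(1+\epsilon)\ge1+\epsilon/2.$$
We consider three kinds of variables.

1. There are at most $r$ common hubs. Each fails the first requirement of Step 3 with probability at most $K\pi_2\le e^{-\epsilon L/2}$. By Markov's inequality, it fails the second with probability at most $\pi_1/\kappa$.

2. At most $r/\kappa$ variables outside $\mathcal J$ are hubs in more than $\kappa K$ populations. Each is a non-hub somewhere, and so is selected with probability at most $\pi_1$.

3. Any other variable can be selected only if $\widehat U_{ik}>1-\kappa$ in at least $(1-2\kappa)K$ populations where it is a non-hub. By independence and $p\le e^{KL}$, the probability that any such variable is selected is at most
$$p\,2^K\pi_2^{(1-2\kappa)K}\le(2e^{-\epsilon L/2})^K.$$

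The sum of these bounds is $O(e^{-\kappa^2L})$. ∎

### A.4. An Exact Score Identity

Observations can be discarded, so it suffices to prove the lower bound for $n=\lfloor(1-\epsilon)n_*\rfloor$. Then
$$\Psi\le2(1-\epsilon)L,\qquad n^d/p^{d-1}=O(\log p),\qquad n/p\le p^{-1/(2d)} \tag{10}$$
for large $p$.

We first construct an experiment with one candidate hub, in dimension $p'=(1-o(1))p$. Take $\mu,\nu$ from Lemma 4, and put $\mu_t=(1-t)\nu+t\mu$ for $t\in[0,1]$.

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{p'})$ contain $\delta$ once and every other atom of $\mu+\nu$ exactly $\lceil\log p\rceil$ times. Call these indices *active*. The remaining $m=(1-o(1))p$ indices are *passive* and have $\lambda_c=M$. Define a nonnegative unit vector $u_t$ whose squared entries divide each mass of $\mu_t$ equally among the corresponding active indices.

Let $O$ be uniform among orthogonal matrices with first column $u_t$, and set $\Sigma'=O^\top\Lambda O$. Its spectral measure at the first variable is $\mu_t$. The data matrix is $X=Z\Lambda^{1/2}O$, where $Z$ has independent columns $z_c\sim N(0,I_n)$. Put
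$$b=\Lambda^{1/2}u_t,\qquad y=Xe_1=Zb,\qquad G=XX^\top=Z\Lambda Z^\top.$$

Given $(y,G)$, the other columns of $X$ are uniform on the right orthogonal orbit determined by $G-yy^\top$. This conditional law does not depend on $t$, so $(y,G)$ is sufficient. Write $\mathbb E_t$ for expectation at parameter $t$.

**Lemma 6.** *For $0<t<1$ there is a polynomial $R_t$ in $Z$ with the following properties. Let $R_{t,k}$ be its sum over $k$ independent copies of the experiment. For every bounded measurable function $\phi$ of the $k$ copies of $(y,G)$, the map $t\mapsto\mathbb E_t\phi$ is absolutely continuous on $[0,1]$, with derivative $\mathbb E_t[\phi R_{t,k}]$ almost everywhere. Uniformly over $t$, $k\le\log p$ and even $q\le\log^2p$,*
$$\|R_{t,k}\|_{L^q}\le(1+o(1))\,3^{1/q}\sqrt{qk\Psi/e}+\frac{o(1)}{\sqrt{t(1-t)}}. \tag{11}$$

*Proof. Step 1: the Laplace transform.* For $w\in\mathbb R^n$ and a small symmetric matrix $S$, let $\mathcal L_t=\mathbb E_t\exp\{w^\top y+\frac12\operatorname{tr}SG\}$. Gaussian integration gives
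$$\mathcal L_t=\prod_c\det(I-\lambda_cS)^{-1/2}\exp\big\{\tfrac12b_c^2\,w^\top(I-\lambda_cS)^{-1}w\big\}.$$
Therefore
$$\partial_t\log\mathcal L_t=\frac12\int x\,w^\top(I-xS)^{-1}w\ d(\mu-\nu)(x).$$

Put $A=(I-MS)^{-1}-I$ and $\rho=\rho(x)=x/M-1$. Then $(I-xS)^{-1}=(I+A)(I-\rho A)^{-1}$, and hence
$$x(I-xS)^{-1}=M(I+A)+M(I+A)^2\Big\{\sum_{j=1}^{4d}\rho^jA^{j-1}+\rho^{4d+1}A^{4d}(I-\rho A)^{-1}\Big\}.$$
Let $\chi_j=\int\rho^j\,d(\mu-\nu)$ and $\gamma_x=(\mu-\nu)(\{x\})$. By Lemma 4, $\chi_j=0$ for $0\le j<d$, and $|\chi_d|=(1+o(1))\Delta\bar m/M^d$. Summing over the atoms $x$, we obtain
$$\partial_t\log\mathcal L_t=\frac M2w^\top(I+A)^2\Big\{\sum_{j=d}^{4d}\chi_jA^{j-1}+\sum_x\gamma_x\rho(x)^{4d+1}A^{4d}(I-\rho(x)A)^{-1}\Big\}w. \tag{12}$$

*Step 2: construction of $R_t$.* Let $\widetilde{\mathbb E}$ denote expectation after tilting the law of $Z$ by $\exp\{w^\top y+\frac12\operatorname{tr}SG\}/\mathcal L_t$. The columns remain independent, with
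$$z_c\sim N\big(b_c(I-\lambda_cS)^{-1}w,\ (I-\lambda_cS)^{-1}\big).$$
A passive column has mean zero and covariance $I+A$. Consequently,
$$A_j:=\frac1{(m)_j}\sum^*_{c_1,\dots,c_j\text{ passive}}(z_{c_1}z_{c_1}^\top-I)\cdots(z_{c_j}z_{c_j}^\top-I)$$
satisfies $\widetilde{\mathbb E}A_j=A^j$.

For a polynomial $\psi(a)=\sum_{j\ge1}\psi_ja^j$, write $[\psi]=\sum_j\psi_jA_j$. Put $\rho_c=\rho(\lambda_c)$. For distinct active indices $c,c'$, independence gives
$$\widetilde{\mathbb E}\,z_c^\top[\psi]z_{c'}=b_cb_{c'}\,w^\top(I+A)^2\psi(A)(I-\rho_cA)^{-1}(I-\rho_{c'}A)^{-1}w. \tag{13}$$

For each atom $x$, choose an active index $c(x)$ with $\lambda_{c(x)}=x$. Also choose an active index $c'(x)$ belonging to an atom of whichever of $\mu,\nu$ does not charge $x$. With $W=\sum_{c\ne c'}b_c^2b_{c'}^2$, define
$$\begin{aligned}
R_t={}&\frac M{2W}\sum_{c\ne c'\text{ active}}b_cb_{c'}\,z_c^\top\Big[(1-\rho_ca)(1-\rho_{c'}a)\sum_{j=d}^{4d}\chi_ja^{j-1}\Big]z_{c'}\\
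&+\frac M2\sum_x\frac{\gamma_x\rho(x)^{4d+1}}{b_{c(x)}b_{c'(x)}}\,z_{c(x)}^\top\big[a^{4d}(1-\rho_{c'(x)}a)\big]z_{c'(x)}.
\end{aligned} \tag{14}$$
By (13), $\widetilde{\mathbb E}R_t$ equals the right side of (12). That is,
$$\partial_t\mathcal L_t=\mathbb E_t\big[R_t\exp\{w^\top y+\tfrac12\operatorname{tr}SG\}\big].$$

We have $\sum_cb_c^2=\bar m$ and $\max_cb_c^2=o(1)$. Thus, uniformly in $t$,
$$W=(1+o(1))\bar m^2,\qquad b_{c(x)}^2b_{c'(x)}^2\gtrsim\frac{\delta\,t(1-t)}{\log^2p}. \tag{15}$$
The coefficients of $R_t$ are therefore integrable in $t$.

Now compare two finite signed measures: the difference of the laws of $(y,G)$ at $t_2$ and $t_1$, and $\int_{t_1}^{t_2}\mathbb E_t[R_t\mathbf 1\{(y,G)\in\cdot\}]\,dt$. Their Laplace transforms converge absolutely and agree near the origin, so the measures are equal. The product rule gives the same conclusion for $k$ copies.

*Step 3: size of $R_t$.* By Lemma 1, for distinct active $c,c'$,
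$$\mathbb E(z_c^\top A_jz_{c'})^2=\mathbb E\|A_j\|_F^2=O(n^{j+1}/p^j).$$
By (10), this is polynomially small for $j\ge d$, and is $O(1/p)$ for $j\ge4d$. Since $\delta\ge p^{-1/2}$, (15) shows that the second line of (14) is $\{t(1-t)\}^{-1/2}$ times a negligible variable.

The first line has $O(\log^2p)$ terms with bounded coefficients. Up to a negligible variable, it equals
$$\frac{M\chi_d}{2W}\sum_{c\ne c'}b_cb_{c'}\,z_c^\top A_{d-1}z_{c'}.$$
Let $H_{cc'}=b_cb_{c'}\mathbf 1\{c\ne c'\}$, and let $D$ be the coordinate projector onto the passive indices. The last sum is $(m)_{d-1}^{-1}$ times the Wiener integral of $h_{H,D}$ restricted to $d-1$ distinct passive columns. The omitted entries carry a fraction $O(1/m)$ of the squared norm, so their contribution is negligible by (F2) and (10).

Finally, $HD=0$, $\|H\|_F^2=W$ and $\|D\|_F^2=m$. Lemma 2 applies to the sum of $k$ copies, with variance parameter
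$$\Big(\frac{M\chi_d}{2W(m)_{d-1}}\Big)^2\,2kn^dWm^{d-1}=(1+o(1))k\Psi.$$
The negligible terms remain negligible when summed over $k\le\log p$ copies. This proves (11). ∎

We next integrate the score bound, in the manner of a Gaussian shift inequality (cf. Bobkov, 1999).

**Lemma 7.** *Suppose that $x\to\infty$, $x\le\log p$, $k\le\log p$ and $k\Psi\le2(1-\epsilon/2)x$. For large $p$, every $[0,1]$-valued measurable function $\phi$ of $k$ copies of $(y,G)$ satisfies*
$$\mathbb E_0\phi\le e^{-x}\ \Longrightarrow\ \mathbb E_1\phi\le e^{-\sqrt x}.$$
*The same holds with $0$ and $1$ interchanged.*

*Proof.* Put $\pi_t=\mathbb E_t\phi$. If the claim fails, there is an interval on which $\pi_t$ moves between $e^{-x}$ and $e^{-\sqrt x}$ while staying within these values. On this interval, put $s_t=\sqrt{2\log(1/\pi_t)}$.

Let $q$ be the least even integer that is at least $s_t^2$. Hölder's inequality gives
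$$|\pi_t'|\le\|R_{t,k}\|_{L^q}\,\pi_t^{1-1/q}\le\sqrt e\,\pi_t\|R_{t,k}\|_{L^q}.$$
Since $s_t\to\infty$ uniformly on the interval, (11) yields
$$|s_t'|=\frac{|\pi_t'|}{\pi_ts_t}\le(1+o(1))\sqrt{k\Psi}+\frac{o(1)}{\sqrt{t(1-t)}}.$$
Integration gives $\sqrt{2x}-\sqrt2\,x^{1/4}\le(1+o(1))\sqrt{2(1-\epsilon/2)x}+o(1)$, which is false for large $p$. ∎

### A.5. Proof of Theorem 2

*The priors.* Call the first $N=\lfloor p/\log p\rfloor$ variables *candidates*. Let $B_\nu$ be a symmetric matrix of size $|\operatorname{supp}\nu|$ whose spectral measure at the first coordinate is $\nu$. Take $p'=p-(N-1)|\operatorname{supp}\nu|$ in Section A.4.

For $i\in[N]$ and $t\in\{0,1\}$, form the direct sum of $\Sigma'$ at parameter $t$ with $N-1$ copies of $B_\nu$. Place the first coordinate of $\Sigma'$ at $i$, and the first coordinates of the other blocks at the other candidates. Conjugate by an independent Haar orthogonal matrix acting on the non-candidates. Call the resulting prior $\Pi_{i,t}$.

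At $t=0$, the matrix $\Sigma'$ is conjugate to $B_\nu\oplus D_0$ by an orthogonal matrix fixing its first coordinate. Here $D_0$ is the fixed diagonal matrix of the remaining eigenvalues. The Haar rotation absorbs this conjugation, so $\Pi_{i,0}$ does not depend on $i$.

Let $\mathbb Q_0$ and $\mathbb Q_i$ be the laws of one population's data under $\Pi_{i,0}$ and $\Pi_{i,1}$. For each $i$, they arise by applying one Markov kernel to the laws of $(y,G)$ at $t=0$ and $t=1$. Lemma 7 therefore applies to the pair $(\mathbb Q_0,\mathbb Q_i)$.

Each matrix drawn has one eigenvalue $\delta$, with unit eigenvector $v$, and all others in $[1,M]$. The vector $v$ vanishes on the candidates, except that $v_i^2\ge\omega$ under $\Pi_{i,1}$. Its non-candidate part has a uniform direction.

A coordinate of a uniform unit vector in $\mathbb R^{p-N}$ exceeds $a$ in absolute value with probability at most $2e^{-(p-N)a^2/2}$. Hence
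$$\max_{j>N}v_j^2\le10p^{-1}\log p\le\delta \tag{16}$$
with probability at least $1-p^{-3}$. With probability $1-o(1)$, all $K$ independent draws thus lie in $\mathcal C$, with hub set $\{i\}$ under $\Pi_{i,1}$ and no hub under $\Pi_{i,0}$.

By passing to subsequences, it suffices to treat two cases.

*Case 1: $L=K^{-1}\log p$.* Here $K\le\log p$. For any estimator, some $i\in[N]$ satisfies $\mathbb Q_0^{\otimes K}(\widetilde{\mathcal J}=\{i\})\le1/N$. By (10), Lemma 7 applies with $k=K$ and $x=\log N$. It gives $\mathbb Q_i^{\otimes K}(\widetilde{\mathcal J}=\{i\})\to0$. Under this prior, $\mathcal J=\{i\}$ with probability $1-o(1)$, so the error tends to one.

*Case 2: $L=\log K$.* Here $K\to\infty$. Let $\Xi=d\mathbb Q_0/d\mathbb Q_1$, which exists because both laws have positive densities. Put $x=(1-\epsilon/2)\log K$. Markov's inequality gives $\mathbb Q_1(\Xi>e^x)\le e^{-x}$. By (10), Lemma 7 applies with $k=1$ and gives $\mathbb Q_0(\Xi>e^x)\le e^{-\sqrt x}$.

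Compare $\mathbb Q_1^{\otimes K}$ with the mixture in which one uniformly chosen population follows $\mathbb Q_0$ instead. With probability $1-o(1)$, the common hub sets are $\{1\}$ and $\emptyset$, respectively. The likelihood ratio is $K^{-1}\sum_k\Xi_k$. Truncating each summand at $e^x$ gives
$$\mathbb E_{\mathbb Q_1^{\otimes K}}\Big|\frac1K\sum_k\Xi_k-1\Big|\le2e^{-\sqrt x}+\sqrt{e^x/K}\to0.$$
The total variation distance tends to zero, so the error is at least $1/2-o(1)$.

*The restricted models.* For fixed $K$ we are in Case 1. Let $\delta=p^{-\beta/2}$ with $\beta<1$. On the event (16), the hub column of $\Theta$ has squared norm at least $\omega p^\beta$. Every other column has squared norm at most $1+10p^{\beta-1}\log p\le2$. Thus Assumptions 1 and 2 hold.

To impose Assumption 3, use the same draw for all populations. The data are then $Kn$ observations from one population. The threshold for one population is $K^{1/d}n_*$, so Case 1 applies whenever $Kn\le(1-\epsilon)K^{1/d}n_*$. ∎

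### A.6. Proofs of the Propositions

*Proof of Proposition 1.* Rescale so that the non-spiked eigenvalues of every $\Sigma^{(k)}$ lie in $[1,M]$. The others have order $p^{-\beta/2}$. Dropping the index $k$,
$$\|\Theta_{\cdot i}\|_2^2=(\Theta^2)_{ii}\asymp1+p^\beta P_{ii}.$$
All these quantities lie between $c$ and $Cp^\beta$. Assumption 1 therefore forces them to have order $p^\beta$ at hubs and order one elsewhere. For large $p$, it follows that $P_{hh}\ge\omega$ at hubs, for some constant $\omega>0$, and $P_{ii}=O(p^{-\beta})$ elsewhere. Finally, $|\mathcal H|\le\operatorname{tr}P/\omega$ is bounded. ∎

*Proof of Proposition 2.* Both statements are invariant under a common rescaling, so we use the scale of Proposition 1.

(a) Apply Assumption 4 with $t=\kappa/C$. For large $C$, with the stated probability, $\delta\le\kappa/8$ and $\|\widehat\Sigma^{(k)}-\Sigma^{(k)}\|_2\le\kappa/8$ for all $k$. For small $c$, the eigenvalue cutoff lies in $[\kappa/2,2M\kappa]$, and by Weyl's inequality it separates the two groups of eigenvalues.

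The Davis–Kahan theorem then gives $\|\widehat P^{(k)}-P^{(k)}\|_2\le2\|\widehat\Sigma^{(k)}-\Sigma^{(k)}\|_2\le\kappa/4$. Thus $\widehat P^{(k)}_{ii}<\kappa$ at non-hubs, and $\widehat P^{(k)}_{hh}\ge\omega-\kappa/4>\kappa$ at hubs.

(b) Put $\eta=p^{-\beta/4}$ and $F(V)=\max_k\operatorname{tr}(V^\top\Sigma^{(k)}V)$. For $V$ with $s$ orthonormal columns, let $V'=(I-P_J^{(1)})V$. Assumption 3 gives
$$\|(I-P^{(k)})V-(I-P_I^{(k)})V'\|_F=O(\eta)$$
for every $k$. It also gives an index $l$ with $\|P_I^{(1)}+P_I^{(l)}\|_2\le1+\|P_I^{(1)}P_I^{(l)}\|_2\le3/2$. Since $\Sigma^{(k)}\succeq I-P^{(k)}$,
$$\tfrac14\|VV^\top-P_J^{(1)}\|_F^2=\tfrac12\|V'\|_F^2\le\|(I-P_I^{(1)})V'\|_F^2+\|(I-P_I^{(l)})V'\|_F^2\le C\{F(V)+\eta^2\}.$$

Evaluating $F$ at an orthonormal basis of the range of $P_J^{(1)}$ shows that $F(V^\#)=O(\eta^2)$.

The singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$. Taking $t=\sqrt n/4$ gives $\frac14\Sigma^{(k)}\preceq\widehat\Sigma^{(k)}\preceq\frac94\Sigma^{(k)}$ for all $k$, with the stated probability. On this event, $F(\widehat V^\#)\le9F(V^\#)$. Both projectors are therefore within $C\eta$ of $P_J^{(1)}$. ∎
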